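\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[left=1in,right=1in,top=0.85in,bottom=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\I}{\mathsf I}
\newcommand{\K}{\mathsf K}
\newcommand{\F}{\mathsf F}
\newcommand{\U}{\mathsf U}
\newcommand{\lbe}{\lambda\beta\eta}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dn}{{\downarrow}}
\newcommand{\rec}[1]{\langle #1\rangle}
\title{An equation consistent with $\lambda\beta\eta$\\that has no nontrivial Scott model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An equation that is consistent with the untyped $\lambda$-calculus need not have a nontrivial Scott model. This answers the consistency problem of Honsell and Plotkin, for $\lbe$ as well as for $\lambda\beta$. With $\I=\lambda x.x$, $\K=\lambda uv.u$, $\F=\lambda uv.v$ and $\Omega=(\lambda x.xx)(\lambda x.xx)$, the equations
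\[
 \Omega\I xx=\F,\qquad \Omega\F xx=\Omega\I\K\F,\qquad \Omega\F\K\F=\K
\]
are consistent with $\lbe$, but hold together in no nontrivial partially ordered combinatory algebra with a least element. A second finite system is consistent with $\lbe$ and forces every nontrivial ordered model to have infinitely many connected components. Each system is equivalent to one equation between closed terms. Both results come from a general construction. If countably many operations on $[0,1]$ have a common Lipschitz constant below $1$ in the maximum metric, then all their identities can be imposed on closed $\lambda$-terms consistently with $\lbe$, with $1$ and $0$ read as $\K$ and $\F$. Carraro and Salibra published a negative answer to the problem based on their subtractive equations. Those equations are shown here to be inconsistent, already with combinatory logic.
\end{abstract}

\section{The problem and its definitions}

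Honsell and Plotkin~\cite{HP} ask whether every equation that is consistent with the untyped $\lambda$-calculus has a Scott model. They also study this question for the larger class of partially ordered models with a least element. Incompleteness theorems do not decide it. Salibra~\cite{Sal} gives $\lambda$-theories that are not the exact theory of any model in this class, but a model of an equation may identify more terms than the equation forces. Carraro and Salibra~\cite{CS12,CS13} published a negative answer, which rests on the consistency of two \emph{subtractive equations}. Section~\ref{sec:failure} shows that those equations are inconsistent. Sections~\ref{sec:examples} and~\ref{sec:valuation} prove the negative answer with other equations. The proof allows $\eta$-conversion, and the second example excludes every nontrivial model with a connected order.

Equations that obstruct an order typically repeat a variable, as in the rules $d(x,x)\to a$ and $d(b,a)\to b$. These left-hand sides have no common instance, even among infinite terms. Kahrs and Smith~\cite{KS} published a consistency proof for first-order systems that have no overlaps in this sense, and Rahnama~\cite{Rah} showed that the proof fails at its Lemma~64. The starting point here is the question of when rules of this shape can be added to the $\lambda$-calculus. One pair of rules leading from one truth value to the other is inconsistent, whereas two pairs in succession are consistent. The consistency proof is metric and makes no use of confluence.

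\paragraph{Terms and consistency.}
All $\lambda$-terms are pure, that is, they contain no constants; see~\cite{Bar} for the standard notions. Put $\Delta=\lambda x.xx$, $\Omega=\Delta\Delta$, $\K=\lambda uv.u$ and $\U_i=\lambda y_1\ldots y_i.y_i$ for $i\ge1$. Thus $\U_1=\I$ and $\U_2=\F$. The \emph{closed form} of an equation abstracts its free variables on both sides. Finitely many closed equations $L_j=R_j$ are equivalent to the single equation
\begin{equation}\label{eq:tuple}
 \lambda z.zL_1\cdots L_m=\lambda z.zR_1\cdots R_m .
\end{equation}
A set $E$ of equations is \emph{consistent with $\lbe$} when $\lbe+E$ does not prove $\K=\F$. It is then also consistent with $\lambda\beta$.

Let $G$ be the countable set of closed terms modulo $\beta\eta$-conversion. If $E$ is inconsistent with $\lbe$, there is a finite chain in $G$
\begin{equation}\label{eq:chain}
 \K=g_0,\ g_1,\ \ldots,\ g_\ell=\F,\qquad \{g_{j-1},g_j\}=\{C_jL_j,\,C_jR_j\},
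\end{equation}
where each $C_j$ is closed and each $L_j=R_j$ is the closed form of an equation of $E$. Indeed, a proof of $\K=\F$ gives a sequence of $\beta\eta$-conversions and replacements between terms $C[L]$ and $C[R]$, with $L=R$ such a closed form. Substitute $\I$ for the free variables of the sequence, and write $C[L]$ as $(\lambda z.C[z])L$ with $z$ fresh.

\paragraph{Ordered models.}
An \emph{ordered model} is a combinatory algebra with a partial order for which application is monotone in both arguments. Terms are interpreted through the standard translation into combinators. The model satisfies an equation when the two sides agree for all values of their variables. If it satisfies~\eqref{eq:tuple}, then application to projections and arguments shows that it satisfies the equations from which~\eqref{eq:tuple} was formed. It is \emph{nontrivial} when it has more than one element, or equivalently when $\K\ne\F$ in it. Its \emph{components} are the classes of the equivalence generated by the order. Every Scott model is an ordered model with a least element, and so has one component.

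\paragraph{Contractive algebras.}
A \emph{contractive algebra} $X$ consists of operations $f_i:[0,1]^{k_i}\to[0,1]$, indexed by a set $J$ of positive integers, and a constant $0\le\kappa<1$ such that
\begin{equation}\label{eq:lipschitz}
 |f_i(p_1,\ldots,p_{k_i})-f_i(q_1,\ldots,q_{k_i})|\le\kappa\max_j|p_j-q_j|
 \qquad(i\in J).
\end{equation}
The operations need not be monotone. First-order terms are built from variables, the constants $0$ and $1$, and the symbols $f_i$. A term $s$ defines a function $s^X$, and $s=t$ is an \emph{identity} of $X$ when $s^X=t^X$. The translation $s\mapsto\widehat s$ into $\lambda$-terms fixes variables and sends
\[
 1\mapsto\K,\qquad 0\mapsto\F,\qquad
 f_i(s_1,\ldots,s_{k_i})\mapsto\Omega\,\U_i\,\widehat{s_1}\cdots\widehat{s_{k_i}} .
\]

\section{The two counterexamples}\label{sec:examples}

The first system has three equations:
\begin{equation}\label{eq:three}
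 \Omega\I xx=\F,\qquad \Omega\F xx=\Omega\I\K\F,\qquad \Omega\F\K\F=\K .
\end{equation}
For the second, write $M_i=\Omega\U_i$ and take
\begin{equation}\label{eq:four}
\begin{gathered}
 M_i\,xyy=M_i\,xxx=M_i\,yyx\qquad(1\le i\le4),\\
 \F=M_1\F\F\F,\qquad M_i\K\K\K=M_{i+1}\F\F\F\quad(1\le i\le 3),\qquad M_4\K\K\K=\K .
\end{gathered}
\end{equation}
The first line of~\eqref{eq:four} weakens the Mal'cev identities $Mxyy=x=Myyx$. Identities of Mal'cev type were used as obstructions to ordering $\lambda$-models by Selinger~\cite{Sel}, and by Honsell and Plotkin~\cite{HP}.

\begin{theorem}\label{thm:pointed}
The system~\eqref{eq:three} is consistent with $\lbe$. No nontrivial ordered model with a least element satisfies it.
\end{theorem}

\begin{theorem}\label{thm:connected}
The system~\eqref{eq:four} is consistent with $\lbe$. In every nontrivial ordered model that satisfies it, $\K$ and $\F$ lie in different components, and there are infinitely many components.
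\end{theorem}

By~\eqref{eq:tuple}, each theorem gives one equation between closed pure terms that is consistent with $\lbe$ and has no nontrivial Scott model. Both consistency claims follow from the next theorem, which is proved in Section~\ref{sec:valuation}.

\begin{theorem}\label{thm:valuation}
For every contractive algebra $X$ there is a map $o:G\to[0,1]$ with $o(\K)=1$ and $o(\F)=0$ such that, for every closed term $C$,
\begin{enumerate}
\item[\textup{(i)}] $o(CL)=o(CR)$ whenever $L=R$ is the closed form of $\widehat s=\widehat t$ for an identity $s=t$ of $X$;
\item[\textup{(ii)}] $|o(C\widehat s\,)-o(C\widehat t\,)|\le|s^X-t^X|$ whenever $s$ and $t$ contain no variables.
\end{enumerate}
In particular, the translations of all identities of $X$ are jointly consistent with $\lbe$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pointed}]
\textit{The order.}
If $\bot$ is a least element, then~\eqref{eq:three} and monotonicity give
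\[
 \F=\Omega\I\bot\bot\le\Omega\I\K\F=\Omega\F\bot\bot\le\Omega\F\K\F=\K .
\]
Hence $b=\F ab\le\K ab=a$ for all $a$ and $b$, and the model is trivial.

\smallskip\noindent\textit{Consistency.}
Suppose that there is a chain~\eqref{eq:chain} of length $\ell$ for the system. Choose $0<\kappa<1$ with $\ell(1-\kappa)<1$, and put
\[
 f_1(p,q)=\frac\kappa2\,|p-q|,\qquad f_2(p,q)=\frac\kappa2\,\bigl(1+|p-q|\bigr).
\]
These operations satisfy~\eqref{eq:lipschitz}. The first two equations of~\eqref{eq:three} translate the identities $f_1(x,x)=0$ and $f_2(x,x)=f_1(1,0)$. The sides of the third translate $f_2(1,0)$ and $1$, whose values differ by $1-\kappa$. By Theorem~\ref{thm:valuation}, each step of the chain changes $o$ by at most $1-\kappa$. Therefore $1=o(\K)-o(\F)\le\ell(1-\kappa)<1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:connected}]
\textit{The order.}
Put $h_i(a)=M_i\,aaa$. If $a\le b$, then
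\[
 h_i(a)\le h_i(b)=M_i\,aab\le M_i\,abb=h_i(a).
\]
Thus each $h_i$ is constant on components. If $\K$ and $\F$ lie in one component, then
\[
 \F=h_1(\F)=h_1(\K)=h_2(\F)=\cdots=h_4(\K)=\K,
\]
and the model is trivial. In a nontrivial model, consider the $m$ projections $\lambda y_1\ldots y_m.y_j$. Any two of them are sent to $\K$ and $\F$ by a monotone map $a\mapsto a\,a_1\cdots a_m$. They therefore lie in different components, and $m$ is arbitrary.

\smallskip\noindent\textit{Consistency.}
For $1\le i\le4$, let $f_i(x,y,z)$ be the point of $[0,1]$ nearest to $(x-y+z+i-1)/4$. Then~\eqref{eq:lipschitz} holds with $\kappa=3/4$, and
\[
 f_i(x,y,y)=f_i(x,x,x)=f_i(y,y,x)=\frac{x+i-1}4 .
\]
Every equation in~\eqref{eq:four} translates an identity of this algebra, so Theorem~\ref{thm:valuation} applies.
\end{proof}

\section{Construction of the valuation}\label{sec:valuation}

Fix a contractive algebra $X$. Call the elements of $G$ \emph{names}, and call any map $o:G\to[0,1]$ a \emph{valuation}. For each valuation $o$ and each threshold $r\in(0,1]$, this section defines an interpretation of $\lbe$ in which an argument carries its name as well as its denotation. The term $\Omega\U_i$ looks up the names of its arguments in $o$ and applies $f_i$ to obtain a number $p$. It can then act as $\K$ if $p\ge r$, and as $\F$ if $1-p\ge r$. The contraction~\eqref{eq:lipschitz} is used twice. It gives a valuation that agrees with the behaviour it induces, and it shows that this valuation cannot separate two names that have the same denotations.

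Self-referential types that prescribe the value of $\Omega$ come from the graph models of Baeten and Boerboom~\cite{BB} and the filter models of Alessi, Dezani-Ciancaglini and Honsell~\cite{ADH}; Lemma~\ref{lem:omega} adapts their method. Models that replace finite approximants by infinite ones appear in~\cite{DHP}. Programs that consult a self-consistent table of the behaviour of programs occur in the reflective oracles of~\cite{FTC}.

\paragraph{Types and tokens.}
A set is \emph{small} when it has at most $2^{\aleph_0}$ elements. A small union of small sets is small. Types and tokens are generated together by two rules. A \emph{token} is an infinite sequence
\[
 w=(g_1,\sigma_1)(g_2,\sigma_2)\cdots
\]
of names $g_j$ paired with types $\sigma_j$. For every small set $Q$ of tokens, the formal expressions $[Q]$ and $\rec Q$ are \emph{types}. The generation starts with $Q=\emptyset$ and closes at the regular cardinal $(2^{\aleph_0})^+$, so types and tokens form sets. Each type has an ordinal rank, and the types occurring in tokens of $Q$ have smaller rank than $[Q]$ and $\rec Q$. The \emph{extension} of a type is the small set
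\begin{equation}\label{eq:extension}
 |[Q]|=Q,\qquad |\rec Q|=\{(g,\rec Q)\,w: g\in G,\ w\in Q\}.
\end{equation}

Let $\le$ be the greatest relation on tokens such that, for $w=(g_j,\sigma_j)_{j\ge1}$ and $w'=(g'_j,\sigma'_j)_{j\ge1}$,
\begin{equation}\label{eq:preorder}
 w\le w'\quad\Longleftrightarrow\quad
 g_j=g'_j\ \text{ and }\ |\sigma'_j|\subseteq\dn|\sigma_j|\ \text{ for all }j .
\end{equation}
Here $\dn Q=\{v:v\le v'\text{ for some }v'\in Q\}$. The right side of~\eqref{eq:preorder} is monotone in the relation, so the greatest fixed point exists. The identity and the composite of $\le$ with itself are post-fixed points. Hence $\le$ is a preorder.

A token is an \emph{$i$-token} when $|\sigma_j|=\emptyset$ for all $j\ne i$. If $w\le w'$ and $w$ is an $i$-token, then so is $w'$.

\paragraph{The target for $\Omega$.}
Let $o$ be a valuation and $r\in(0,1]$. A token belongs to $P=P(o,r)$ when, for some $i\in J$ and $k=k_i$, it has the form
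\[
 (g_0,\sigma_0)(g_1,\sigma_1)\cdots(g_k,\sigma_k)(h_1,\tau_1)(h_2,\tau_2)\,w,
\]
the set $|\sigma_0|$ contains an $i$-token, and the number $p=f_i(o(g_1),\ldots,o(g_k))$ satisfies
\begin{equation}\label{eq:target}
 \bigl(p\ge r\ \text{ and }\ w\in\dn|\tau_1|\bigr)
 \quad\text{or}\quad
 \bigl(1-p\ge r\ \text{ and }\ w\in\dn|\tau_2|\bigr).
\end{equation}
By~\eqref{eq:preorder} and the remark on $i$-tokens, $P$ is downward closed.

Admissibility for $(o,r)$ is defined by recursion on rank. A token is \emph{admissible} when all its types are. The type $[Q]$ is admissible when all tokens of $Q$ are, and $\rec Q$ is admissible when, in addition, $Q\subseteq P$. Let $W$ be the set of admissible tokens, and let $D$ be the set of subsets of $W$ that are downward closed in $W$. An admissible type $\sigma$ has $|\sigma|\subseteq W$; put $\overline\sigma=W\cap\dn|\sigma|$, an element of $D$.

\paragraph{The interpretation.}
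For $a,b\in D$ and $g\in G$, put
\[
 a\cdot(g,b)=\{w:(g,\sigma)\,w\in a\text{ for some }\sigma\text{ with }|\sigma|\subseteq b\}.
\]
This set belongs to $D$ and is monotone in $a$ and $b$. An environment $\rho$ assigns a pair in $G\times D$ to each variable. Write $M\rho\in G$ for the result of substituting the first components for the free variables of $M$. Let $\sem x_\rho$ be the second component of $\rho(x)$, and define
\begin{align*}
 \sem{MN}_\rho&=\sem M_\rho\cdot(N\rho,\sem N_\rho),\\
 \sem{\lambda x.M}_\rho&=\{(g,\sigma)\,w\in W: w\in\sem M_{\rho[x\mapsto(g,\overline\sigma)]}\}.
\end{align*}
The environment is omitted for closed terms. The parameters are shown as $\sem M^{o,r}$ when they vary.

\begin{lemma}\label{lem:sound}
Each $\sem M_\rho$ belongs to $D$. If $M=_{\beta\eta}N$, then $\sem M_\rho=\sem N_\rho$ for every $\rho$.
\end{lemma}

\begin{proof}
Induction on $M$ shows that $\sem M_\rho$ belongs to $D$, depends only on the values of $\rho$ at the free variables of $M$, and is monotone in their second components. For downward closure at an abstraction, note that $(g,\sigma)w\le(g,\sigma')w'$ gives $\overline{\sigma'}\subseteq\overline\sigma$ and $w\le w'$. A second induction gives the substitution formula
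\[
 \sem{M[N/x]}_\rho=\sem M_{\rho[x\mapsto(N\rho,\sem N_\rho)]}.
\]

\smallskip\noindent\textit{The $\beta$-rule.}
If $w\in\sem M_{\rho[x\mapsto(g,b)]}$, then $w\in\sem M_{\rho[x\mapsto(g,\overline{[Q]})]}$ for some small $Q\subseteq b$. This is again an induction on $M$. For the variable $x$ take $Q=\{w\}$, and for any other variable take $Q=\emptyset$. An abstraction uses the set found for its body. An application has one premise for its function and one for each token of a small set $|\sigma|$; take the union of the sets found for these premises. Together with monotonicity, this proves
\[
 \sem{\lambda x.M}_\rho\cdot(g,b)=\sem M_{\rho[x\mapsto(g,b)]}.
\]
The $\beta$-rule now follows from the substitution formula.

\smallskip\noindent\textit{The $\eta$-rule.}
Let $x$ not be free in $M$. An admissible token $(g,\sigma)w$ belongs to $\sem{\lambda x.Mx}_\rho$ exactly when $(g,\sigma')w\in\sem M_\rho$ for some $\sigma'$ with $|\sigma'|\subseteq\overline\sigma$. In that case $(g,\sigma)w\le(g,\sigma')w$, so $(g,\sigma)w\in\sem M_\rho$. For the converse take $\sigma'=\sigma$.

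\smallskip\noindent\textit{Contexts.}
Convertible terms have the same name under every environment. The clauses for application and abstraction therefore carry both rules through all contexts.
\end{proof}

The clause for abstraction gives
\begin{align*}
 \sem\K&=\{(h_1,\tau_1)(h_2,\tau_2)\,w\in W:w\in\dn|\tau_1|\},\\
 \sem{\U_i}&=\{(h_1,\tau_1)\cdots(h_i,\tau_i)\,w\in W:w\in\dn|\tau_i|\}.
\end{align*}
Let $e$ be the constant sequence with entry $(\I,[\emptyset])$, and let $e_i$ be obtained from $e$ by changing the $i$th type to $[\{e\}]$. Then $e_i$ is an admissible $i$-token, $e_i\in\sem{\U_i}$, and $e_1\in\sem\K$. In every token of $\sem{\U_i}$ the $i$th type has nonempty extension. Hence $\sem{\U_i}$ contains a $j$-token exactly when $j=i$. In particular, $\sem\K$ contains a $1$-token and $\sem\F$ does not.

For $p\in[0,1]$, put
\[
 B_r(p)=\{w\in\sem\K:p\ge r\}\cup\{w\in\sem\F:1-p\ge r\}.
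\]
Then $B_r(1)=\sem\K$ and $B_r(0)=\sem\F$, and $B_r(p)$ contains a $1$-token exactly when $p\ge r$.

\begin{lemma}\label{lem:omega}
The denotation of $\Omega$ is $P\cap W$. Consequently, for $i\in J$ and $k=k_i$,
\begin{equation}\label{eq:operation}
 \sem{\Omega\U_iN_1\cdots N_k}_\rho=B_r\bigl(f_i(o(N_1\rho),\ldots,o(N_k\rho))\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=\sem\Delta$. Then
\[
 \delta=\{(g,\sigma)\,w\in W:w\in\overline\sigma\cdot(g,\overline\sigma)\},
 \qquad \sem\Omega=\delta\cdot(\Delta,\delta).
\]

\smallskip\noindent\textit{The lower bound.}
Let $w\in P\cap W$. The type $\sigma=\rec{\{w\}}$ is admissible. For every $g$, the token $(g,\sigma)w$ lies in $|\sigma|\subseteq\overline\sigma$, so $w\in\overline\sigma\cdot(g,\overline\sigma)$. Thus $|\sigma|\subseteq\delta$. In particular $(\Delta,\sigma)w\in\delta$, and hence $w\in\sem\Omega$.

\smallskip\noindent\textit{The upper bound.}
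Induction on rank shows that every admissible $\sigma$ with $|\sigma|\subseteq\delta$ satisfies
\begin{equation}\label{eq:upper}
 \overline\sigma\cdot(\Delta,\delta)\subseteq P.
\end{equation}
Let $w$ belong to the left side. There are $\tau,\tau',w'$ with $|\tau|\subseteq\delta$ and $(\Delta,\tau)w\le(\Delta,\tau')w'\in|\sigma|$. By~\eqref{eq:preorder}, $w\le w'$ and $\overline{\tau'}\subseteq\delta$. If $\sigma=\rec Q$, then $w'\in Q\subseteq P$. If $\sigma=[Q]$, then $\tau'$ has smaller rank than $\sigma$. Since $(\Delta,\tau')w'\in\delta$, the induction hypothesis gives
\[
 w'\in\overline{\tau'}\cdot(\Delta,\overline{\tau'})\subseteq\overline{\tau'}\cdot(\Delta,\delta)\subseteq P.
\]
In both cases $w\in P$, because $P$ is downward closed. This proves~\eqref{eq:upper}. Now let $w\in\sem\Omega$. Then $(\Delta,\sigma)w\in\delta$ for some $\sigma$ with $|\sigma|\subseteq\delta$, so $w\in\overline\sigma\cdot(\Delta,\overline\sigma)\subseteq\overline\sigma\cdot(\Delta,\delta)\subseteq P$.

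\smallskip\noindent\textit{The operations.}
A token $u$ belongs to the left side of~\eqref{eq:operation} exactly when
\[
 (\U_i,\sigma_0)(N_1\rho,\sigma_1)\cdots(N_k\rho,\sigma_k)\,u\in P\cap W
\]
for some types with $|\sigma_0|\subseteq\sem{\U_i}$ and $|\sigma_j|\subseteq\sem{N_j}_\rho$. The index witnessing membership in $P$ must be $i$, since $\sem{\U_i}$ has no $j$-token for $j\ne i$. Condition~\eqref{eq:target} then places $u$ in the right side. For the converse take $\sigma_0=[\{e_i\}]$ and $\sigma_1=\cdots=\sigma_k=[\emptyset]$.
\end{proof}

\paragraph{Changing the names.}
Let $\sim$ be a reflexive relation on $G$ that is \emph{compatible}: $g\sim g'$ and $h\sim h'$ imply $gh\sim g'h'$. It need not be symmetric or transitive. For a token $w=(g_j,\sigma_j)_{j\ge1}$ and a set $Q$ of tokens, define
\[
 w^+=\{(g'_j,\sigma_j^+)_{j\ge1}:g_j\sim g'_j\text{ for all }j\},\qquad
 Q^+=\bigcup_{w\in Q}w^+,
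\]
where $[Q]^+=[Q^+]$ and $\rec Q^+=\rec{Q^+}$ for small $Q$. This is a recursion on rank. Each $w^+$ is nonempty because $\sim$ is reflexive, and small because $G$ is countable. Thus $Q^+$ is small when $Q$ is, and $\sigma^+$ is a type.

\begin{lemma}\label{lem:transport}
If a set $Q$ of tokens contains an $i$-token, then so does $Q^+$. Suppose further that $o,o'$ are valuations, that $|o(g)-o'(g')|\le\varepsilon$ whenever $g\sim g'$, and that $r,r'\in(0,1]$ satisfy $r'\le r-\kappa\varepsilon$. Let $\rho$ and $\rho'$ be environments for $(o,r)$ and $(o',r')$. If, for each free variable $x$ of $M$, the pairs $\rho(x)=(g,a)$ and $\rho'(x)=(g',a')$ satisfy $g\sim g'$ and $a^+\subseteq a'$, then
\begin{equation}\label{eq:transport}
 \bigl(\sem M^{o,r}_\rho\bigr)^+\subseteq\sem M^{o',r'}_{\rho'} .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Extensions and the preorder.}
Every type $\sigma$ and every set $Q$ of tokens satisfy
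\begin{equation}\label{eq:plus}
 |\sigma^+|=|\sigma|^+,\qquad (\dn Q)^+\subseteq\dn(Q^+).
\end{equation}
The equality follows from~\eqref{eq:extension}; for a type $\rec Q$ it uses $g'\sim g'$ for every name $g'$. It shows that empty extensions stay empty, which proves the assertion about $i$-tokens.

For the inclusion, let $S$ consist of the pairs $(v',w')$ of tokens with the same sequence of names such that $v'\in v^+$ and $w'\in w^+$ for some $v\le w$. Given $v\le w$, every $v'\in v^+$ has such a partner in $w^+$, because $v$ and $w$ have the same names. It therefore suffices to show that $S$ is a post-fixed point of~\eqref{eq:preorder}. Let $\sigma$ and $\tau$ be the $j$th types of $v$ and $w$, and let $u'\in|\tau^+|$. Then $u'\in u^+$ for some $u\in|\tau|$, and $u\le t$ for some $t\in|\sigma|$. The partner $t'\in t^+$ of $u'$ lies in $|\sigma^+|$ and has $(u',t')\in S$, as required.

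\smallskip\noindent\textit{Admissibility.}
Replace the names in a token of $P(o,r)$ by related names, and replace $o$ by $o'$. By~\eqref{eq:lipschitz}, the number $p$ in~\eqref{eq:target} changes by at most $\kappa\varepsilon$. Its inequality therefore holds with threshold $r'$. The other conditions are preserved by~\eqref{eq:plus} and the assertion about $i$-tokens. Hence $P(o,r)^+\subseteq P(o',r')$. By induction on rank, the operation $^+$ sends types and tokens admissible for $(o,r)$ to ones admissible for $(o',r')$.

\smallskip\noindent\textit{Induction on the term.}
For a variable, \eqref{eq:transport} is the hypothesis. For an application $MN$, suppose that $(N\rho,\sigma)w\in\sem M_\rho$ and $|\sigma|\subseteq\sem N_\rho$, and let $w'\in w^+$. If $x_1,\ldots,x_m$ are the free variables of $N$, then
\[
 N\rho=(\lambda x_1\ldots x_m.N)(x_1\rho)\cdots(x_m\rho)
\]
in $G$, so reflexivity and compatibility give $N\rho\sim N\rho'$. The induction hypothesis gives $(N\rho',\sigma^+)w'\in\sem M_{\rho'}$ and $|\sigma^+|\subseteq\sem N_{\rho'}$. Thus $w'\in\sem{MN}_{\rho'}$.

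For an abstraction, let $(g,\sigma)w\in\sem{\lambda x.M}_\rho$, $g\sim g'$ and $w'\in w^+$. The token $(g',\sigma^+)w'$ is admissible for $(o',r')$. By~\eqref{eq:plus} and preservation of admissibility, $(\overline\sigma)^+\subseteq\overline{\sigma^+}$, where the second bar is taken for $(o',r')$. The induction hypothesis applies to $\rho[x\mapsto(g,\overline\sigma)]$ and $\rho'[x\mapsto(g',\overline{\sigma^+})]$. It gives $(g',\sigma^+)w'\in\sem{\lambda x.M}_{\rho'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valuation}]
\textit{The fixed point.}
For a valuation $o$ and a closed term $M$, put
\[
 \Phi(o)(M)=\sup\{r\in(0,1]:\sem M^{o,r}\text{ contains a $1$-token}\},
\]
with $\sup\emptyset=0$. By Lemma~\ref{lem:sound}, $\Phi(o)$ is a valuation. Let $o$ and $o'$ have distance $\varepsilon$ in the supremum metric, and apply Lemma~\ref{lem:transport} with equality as the relation $\sim$. If $\sem M^{o,r}$ contains a $1$-token and $r>\kappa\varepsilon$, then so does $\sem M^{o',r-\kappa\varepsilon}$. Hence $\Phi(o')(M)\ge\Phi(o)(M)-\kappa\varepsilon$. By symmetry, $\Phi$ is a $\kappa$-contraction of the complete metric space $[0,1]^G$. From now on let $o$ be its fixed point, given by Banach's theorem.

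\smallskip\noindent\textit{First-order terms.}
Since $o=\Phi(o)$, we have $o(\K)=1$ and $o(\F)=0$. Formula~\eqref{eq:operation} gives
\[
 o(\Omega\U_i\,g_1\cdots g_{k_i})=f_i(o(g_1),\ldots,o(g_{k_i})).
\]
For a first-order term $s$, write $s^X(\rho)$ for its value when each variable $x$ has the value $o(x\rho)$. Induction on $s$ gives $o(\widehat s\rho)=s^X(\rho)$. If $s$ is not a variable, it follows that
\begin{equation}\label{eq:firstorder}
 \sem{\widehat s\,}^{o,r}_\rho=B_r(s^X(\rho))\qquad\text{for all $r$ and $\rho$}.
\end{equation}
A term other than a variable defines a $\kappa$-Lipschitz function, which cannot be a projection. The only identities of $X$ with a variable as one side are therefore $x=x$, and for these~(i) is trivial. For every other identity, \eqref{eq:firstorder} and the clause for abstraction show that the closed form $L=R$ of its translation satisfies
\begin{equation}\label{eq:same}
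 \sem L^{o,r}=\sem R^{o,r}\qquad\text{for all }r .
\end{equation}

\smallskip\noindent\textit{Replacement in contexts.}
The terms $L$ and $R$ may have different names, so~\eqref{eq:same} does not yet compare $CL$ with $CR$. Both assertions of the theorem are treated together. In case~(i), let $L,R$ be as in~\eqref{eq:same} and put $\theta=0$. In case~(ii), put $L=\widehat s$, $R=\widehat t$ and $\theta=|s^X-t^X|$.

Let $\sim$ consist of the pairs $(CL,CR)$ with $C$ closed. The choice $C=\K g$ shows that it is reflexive, and the terms $\lambda z.Cz(C'z)$ show that it is compatible. Put
\[
 \varepsilon=\sup_C|o(CL)-o(CR)|\le1,\qquad \mu=\max(\kappa\varepsilon,\theta).
\]
Let $\mu<r\le1$ and $r'=r-\mu$. Lemma~\ref{lem:transport} applies with $o'=o$, and it gives
\begin{equation}\label{eq:LR}
 \bigl(\sem L^{o,r}\bigr)^+\subseteq\sem R^{o,r'}.
\end{equation}
In case~(i), apply the lemma to the closed term $L$ and use~\eqref{eq:same}. In case~(ii), the two denotations are $B_r(s^X)$ and $B_{r'}(t^X)$. Apply the lemma to $\K$ and to $\F$, and observe that $s^X\ge r$ implies $t^X\ge r'$, while $1-s^X\ge r$ implies $1-t^X\ge r'$.

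Now apply the lemma to the term $Cz$, with
\[
 \rho(z)=(L,\sem L^{o,r}),\qquad \rho'(z)=(R,\sem R^{o,r'}).
\]
Its hypotheses hold by $L\sim R$ and~\eqref{eq:LR}. Thus $(\sem{CL}^{o,r})^+\subseteq\sem{CR}^{o,r'}$. If $\sem{CL}^{o,r}$ contains a $1$-token, then so does $\sem{CR}^{o,r-\mu}$. Since $o=\Phi(o)$, this yields $o(CR)\ge o(CL)-\mu$. Interchanging $L$ and $R$ changes neither $\varepsilon$ nor $\mu$, so
\[
 \varepsilon\le\max(\kappa\varepsilon,\theta).
\]
As $\kappa<1$, it follows that $\varepsilon\le\theta$. This proves~(i) and~(ii).

\smallskip\noindent\textit{Consistency.}
By~(i), $o$ is constant along any chain~\eqref{eq:chain} built from translated identities of $X$. Since $o(\K)\ne o(\F)$, there is no such chain.
\end{proof}

\section{The failure of the published solution}\label{sec:failure}

Carraro and Salibra~\cite{CS12,CS13} impose Ursini's subtractive identities $s(x,x)=0$ and $s(x,0)=x$~\cite{Urs} on closed terms, in the form
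\begin{equation}\label{eq:subtractive}
 \Theta xx=\Omega,\qquad \Theta x\Omega=x .
\end{equation}
They show that no nontrivial ordered model with a least element satisfies~\eqref{eq:subtractive}. They also assert that the resulting theory $\lambda\pi\phi$ is consistent, and conclude that a nontrivial subtractive variety of combinatory algebras exists. The next proposition refutes the last two assertions. Its proof feeds a fixed point back into its own definition, as does the argument of Plotkin and Simpson against Mal'cev operators reported in~\cite{Sel}. The recursion here also exchanges its two arguments.

\begin{proposition}\label{prop:collapse}
Let $a,b,d$ be elements of a combinatory algebra. If $dxx=a$ for every $x$, and $dba=b$, then $a=b$.
\end{proposition}

\begin{proof}
By combinatory completeness and the existence of fixed points, there are elements $g$ and $t$ with
\[
 gxy=dx(gyx)\quad\text{for all }x,y,\qquad t=gbt .
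\]
Then
\[
 gtb=dt(gbt)=dtt=a,\qquad t=gbt=db(gtb)=dba=b .
\]
Since $t=b$, the elements $gtb$ and $gbt$ are equal. The first is $a$ and the second is $b$.
\end{proof}

In a combinatory algebra satisfying~\eqref{eq:subtractive}, take $d=\Theta$, $a=\Omega$ and any $b$. The proposition gives $b=\Omega$, so the algebra is trivial. This applies to the open term model of $\lambda\pi\phi$, which is therefore inconsistent. No property of $\Theta$ or $\Omega$ was used, so other choices of these terms cannot repair the example. The argument refutes the consistency statement directly and does not locate the faulty step in its published proof.

With $a=\F$ and $b=\K$, the proposition also shows that the equations $Nxx=\F$ and $N\K\F=\K$ are inconsistent for every closed term $N$. The system~\eqref{eq:three} passes from $\F$ to $\K$ in two steps of this form, through the intermediate term $\Omega\I\K\F$. Two is thus the least number of such steps that can be imposed consistently.

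\begin{thebibliography}{99}

\bibitem{HP}
Furio Honsell and Gordon Plotkin.
On the completeness of order-theoretic models of the $\lambda$-calculus.
\emph{Information and Computation}, 207(5):583--594, 2009.

\bibitem{Sal}
Antonino Salibra.
Topological incompleteness and order incompleteness of the lambda calculus.
\emph{ACM Transactions on Computational Logic}, 4(3):379--401, 2003.

\bibitem{CS12}
Alberto Carraro and Antonino Salibra.
On the equational consistency of order-theoretic models of the $\lambda$-calculus.
In \emph{Computer Science Logic (CSL 2012)}, volume~16 of \emph{Leibniz International Proceedings in Informatics}, pages~152--166. Schloss Dagstuhl, 2012.
\href{https://doi.org/10.4230/LIPIcs.CSL.2012.152}{doi:10.4230/LIPIcs.CSL.2012.152}.

\bibitem{CS13}
Alberto Carraro and Antonino Salibra.
Ordered models of the lambda calculus.
\emph{Logical Methods in Computer Science}, 9(4:21):1--29, 2013.
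arXiv:1311.1916.

\bibitem{KS}
Stefan Kahrs and Connor Smith.
Non-$\omega$-overlapping TRSs are UN.
In \emph{Formal Structures for Computation and Deduction (FSCD 2016)}, volume~52 of \emph{Leibniz International Proceedings in Informatics}, pages~22:1--22:17. Schloss Dagstuhl, 2016.

\bibitem{Rah}
Moses Rahnama.
A counterexample to Lemma~64 of the Kahrs and Smith proof for RTA-79.
arXiv preprint, November 2026.

\bibitem{Bar}
Henk Barendregt.
\emph{The Lambda Calculus: Its Syntax and Semantics}.
Revised edition. North-Holland, 1984.

\bibitem{Sel}
Peter Selinger.
Order-incompleteness and finite lambda reduction models.
\emph{Theoretical Computer Science}, 309:43--63, 2003.

\bibitem{BB}
J.~Baeten and B.~Boerboom.
$\Omega$ can be anything it should not be.
\emph{Indagationes Mathematicae}, 41:111--120, 1979.

\bibitem{ADH}
Fabio Alessi, Mariangiola Dezani-Ciancaglini, and Furio Honsell.
Filter models and easy terms.
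In \emph{Theoretical Computer Science (ICTCS 2001)}, volume~2202 of \emph{Lecture Notes in Computer Science}, pages~17--37. Springer, 2001.

\bibitem{DHP}
Pietro Di~Gianantonio, Furio Honsell, and Gordon Plotkin.
Uncountable limits and the lambda calculus.
\emph{Nordic Journal of Computing}, 2(2):126--145, 1995.

\bibitem{FTC}
Benja Fallenstein, Jessica Taylor, and Paul Christiano.
Reflective oracles: a foundation for game theory in artificial intelligence.
In \emph{Logic, Rationality, and Interaction (LORI 2015)}, volume~9394 of \emph{Lecture Notes in Computer Science}, pages~411--415. Springer, 2015.

\bibitem{Urs}
Aldo Ursini.
On subtractive varieties, I.
\emph{Algebra Universalis}, 31:204--222, 1994.

\end{thebibliography}
\end{document}
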